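\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\STAB}{STAB}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\sxc}{sxc}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\tn}[1]{{|\!|\!|}#1{|\!|\!|}}

\title{Projections Meet Semidefinite Lifts:\\ Lower Bounds for Stable Set Polytopes of Quasirandom Graphs}
\author{Claude}
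\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The strongest known lower bounds for linear and semidefinite formulations of stable set polytopes concern graphs that were built to be hard. We show that evenly distributed edges are enough. Call an $n$-vertex graph $(p,\delta)$-quasirandom if the number of edges between any two vertex sets $A,B$ is within $\delta pn^2$ of $p|A||B|$.
\begin{itemize}
\item If $p\le 1/2$ and $\delta$ is below an absolute constant, the stable set polytope of \emph{every} such graph has semidefinite extension complexity $\exp(\Omega(\log^2(1/\delta)/p))$. The same holds for approximation within any fixed factor, once $\delta$ is small in terms of that factor. This covers Paley graphs and all sufficiently strong spectral expanders of density at most $1/2$.
\item For the random graph $G(n,p)$ with $C/n\le p\le 1/2$, where $C$ is a large constant, the linear and semidefinite extension complexities are both $\exp(\Theta(\log^2(np)/p))$ with high probability. Listing all stable sets is therefore optimal up to a polynomial.
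\end{itemize}
Both lower bounds follow from a criterion for general down-closed set families. Its proof is a projection argument for matrix-valued functions that loses only a constant factor per coordinate.
\end{abstract}

\section{Introduction}

The \textit{stable set polytope} $\STAB(G)$ is the convex hull of the indicator vectors of the stable (independent) sets of a graph $G$. It has been a main test case for extension complexity ever since Yannakakis \cite{Yan91} connected the size of linear programs with communication complexity. A long line of work has produced graphs for which it has no small linear or semidefinite formulation \cite{FMPTW15,LRS15,GJW18,BFPS19}. Most recently, Pelleriti and Pokutta \cite{PP26} constructed bounded-degree graphs that need semidefinite programs of size $2^{\Omega(n)}$, even for a constant-factor approximation.

All these graphs encode some other hard problem. Much less is known about a graph that we do not get to design, such as a random graph or a given expander. Kushilevitz and Weinreb \cite{KW09} studied \textit{sparse unique-disjointness} as a step towards a lower bound for Yannakakis's clique vs.\ independent set game on random graphs. Building on \cite{LM19}, Yang and Zhang \cite{YZ23} proved a deterministic lower bound of $\Omega(s\log(n/s))$ for sparse unique-disjointness with sets of size $s\le n^{1/2-\epsilon}$. They also pointed to three things that were missing: a generic method for extension complexity, a way to handle hard distributions with correlated coordinates, and a way around the thickness lemma, which needs an alphabet larger than the number of coordinates.

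In this paper we go back to the polytopes, where the same three obstacles appear. There is no gadget structure to reduce from, the vertices of a stable set are correlated, and in a sparse graph a stable set has linearly many elements with only a constant amount of entropy each. We give a projection argument that deals with all three. For random graphs it determines the logarithm of the extension complexity up to a constant factor. The answer is again $\Theta(s\log(n/s))$, where $s$ is now the independence number.

\subsection{Our results}

For a down-closed polytope $\calP\subseteq\mathbb{R}_{\ge0}^V$ and $\gamma\ge1$, let $\sxc_\gamma(\calP)$ be the least size of a semidefinite lift of a set $K$ with $\calP\subseteq K\subseteq\gamma\calP$. Let $\xc_\gamma(\calP)$ be the same quantity for linear lifts (see Section \ref{sec:prelim}). The case $\gamma=1$ gives the usual extension complexities, and
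\begin{equation}\label{eq:trivial}
\sxc_\gamma(\calP)\le \xc_\gamma(\calP)\le \text{the number of vertices of }\calP .
\end{equation}
A lift of $\STAB(G)$ may depend on $G$ in an arbitrary way.

For vertex sets $A,B$, let $e(A,B)$ count the pairs $(x,y)\in A\times B$ that are edges. An $n$-vertex graph is \textit{$(p,\delta)$-quasirandom} if
\[
\big|e(A,B)-p|A||B|\big|\le\delta pn^2\qquad\text{for all vertex sets }A,B.
\]
This is one of the weakest standard notions of pseudorandomness \cite{KS06}. Our main theorem needs nothing else.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds. Let $G$ be $(p,\delta)$-quasirandom with $0<p\le1/2$ and $0<\delta<1$, and suppose that $1\le\gamma\le c\sqrt{\ln(1/\delta)}$. Then
\[
\sxc_\gamma(\STAB(G))\ \ge\ \exp\left(\frac{c\,\ln^2(1/\delta)}{\gamma^2\,p}\right).
\]
\end{theorem}

Even for $\gamma=1$, the hypothesis requires $\delta$ to be below an absolute constant. The theorem gives a certificate of hardness that can be checked by computing eigenvalues.

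\begin{corollary}\label{cor:expander}
For every $\gamma\ge1$ there is a constant $C_\gamma$ such that the following holds. Let $G$ be a $d$-regular graph on $n\ge2d$ vertices, and suppose that all adjacency eigenvalues but the largest have absolute value at most $\lambda$, where $0<\lambda\le d/C_\gamma$. Then
\[
\sxc_\gamma(\STAB(G))\ge\exp\left(\Omega_\gamma\Big(\frac nd\log^2\frac d\lambda\Big)\right).
\]
In particular, the Paley graph on $n$ vertices has $\sxc_\gamma(\STAB(G))\ge n^{\Omega_\gamma(\log n)}$.
\end{corollary}

Thus the $2^{\Omega(n)}$ bound, which \cite{PP26} obtains for particular graphs derived from linear equations, holds for every bounded-degree graph with a small enough eigenvalue ratio.

Our second result shows that Theorem \ref{thm:main} is tight for random graphs, from large constant average degree up to density $1/2$.

\begin{theorem}\label{thm:random}
For every $\gamma\ge1$ there is a constant $C_\gamma$ such that for $C_\gamma/n\le p\le1/2$, with probability $1-o(1)$ over $G\sim G(n,p)$, both $\xc_\gamma(\STAB(G))$ and $\sxc_\gamma(\STAB(G))$ are
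\[
\exp\left(\Theta_\gamma\Big(\frac{\log^2(np)}{p}\Big)\right).
\]
\end{theorem}

The upper bound is the linear program with one variable per stable set. So on these graphs, semidefinite constraints and constant-factor approximation together save at most a polynomial over brute force.

The closest earlier work is by Braun, Fiorini and Pokutta \cite{BFP16}. They proved super-polynomial bounds for exact linear formulations when $p$ lies between $\log^{6+\epsilon}n/n$ and $o(1/\log n)$, and they left an essentially quadratic gap in the exponent. For example, at $p=n^{-\epsilon}$ with $\epsilon<1/4$ their exponent is $\Omega(\sqrt{n^\epsilon\log n})$, while Theorem \ref{thm:random} gives $\Theta(n^\epsilon\log^2n)$. Their bounds use only $0/1$ vertex weights, and ours use nonnegative integer weights. Their method is to find a prescribed hard graph as an induced subgraph. This cannot give a super-polynomial bound at $p=1/2$, even with the graphs of \cite{PP26}, because a prescribed graph is likely to appear there only if it has $O(\log n)$ vertices.

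Our last result is the criterion behind these bounds. Let $\calF$ be a family of subsets of a finite set $V$ that is closed under taking subsets, and let $\conv(\calF)$ be the convex hull of its indicator vectors. A tuple of elements of $V$, with repetitions allowed, is \textit{feasible} if its set of entries belongs to $\calF$. Let $\pi_m$ be the probability that a uniform $m$-tuple is feasible. A \textit{density} on $V^s$ is a function $g\ge0$ with mean $1$ under the uniform distribution. For $J\subseteq[s]$, its marginal $g_J$ is obtained by averaging over the coordinates outside $J$.

\begin{theorem}\label{thm:criterion}
Let $s,m,k,\kappa\ge1$ and $q\ge2$ be integers with $\sqrt\kappa\ge4\log_2(\kappa q)$. Let $\beta,\gamma\ge1$ with $\gamma m\le s$. Suppose that
\begin{enumerate}
\item[(i)] some density $g$ on $V^s$, supported on feasible tuples, has $\E[g_J^2]\le\beta\, q^{\max\{0,|J|-2k\}}$ for all $J\subseteq[s]$;
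\item[(ii)] $\binom{s\kappa}{m}\pi_m\le\kappa^{-3k}$.
\end{enumerate}
Then $r=\sxc_\gamma(\conv(\calF))$ satisfies
\[
(r+1)^9\ \ge\ \frac{\kappa^{k/4}}{2^{10s}\,\beta}.
\]
\end{theorem}

Condition (i) says that there are long feasible tuples whose short subtuples are well spread. Condition (ii) says that $s\kappa$ random elements are very unlikely to contain a feasible $m$-tuple. Neither condition mentions matrices, and no sum-of-squares lower bound is needed as an input.

\subsection{Our techniques}

Suppose that Alice holds $s$ random lists of $\kappa$ vertices each, and Bob holds a stable set $I$. Consider the matrix
\[
M(\text{lists},I)=s-1-\#\{\text{list entries that lie in }I\}.
\]
It is a sparse and lopsided relative of the $(\#\exists-1)$-game of \cite{GJW18}. By (ii), almost every row comes from an inequality that is valid even for $\gamma\cdot\STAB(G)$. On these rows, a small lift gives a factorization $M=\tr(PQ)$ by small positive semidefinite (PSD) matrices. Here $P$ depends on the lists and $Q$ depends on $I$.

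Given a tuple $z$, plant $z_i$ in the $i$-th list and average $P$ over all the other entries. We prove that the result has the form $F(z)F(z)^\top$, where $F$ is very close to a function of degree $k$. After truncating $F$, we have for each $I$ a nonnegative function of degree $2k$. On a typical $z$ it is very close to the averaged slack. But the averaged slack is at most $-1$ when all entries of $z$ lie in $I$. The difference is therefore a low-degree function that is tiny on average and large on the tuples inside $I$. A small lift forces these functions to span a space of small dimension, so a few of them detect all feasible tuples. This contradicts (i).

The main step is the construction of $F$. We remove one list at a time. A projection takes a matrix square root in the current coordinate, expands it in an orthonormal basis, and stores the coefficients in a larger PSD matrix that depends only on the remaining lists. The non-constant coefficients are stored magnified by $\kappa^{1/8}$. Nevertheless, a suitable Schatten norm at most doubles. Undoing the magnification at the end gives a gain of $\kappa^{\Omega(1)}$ per unit of degree, at a total cost of $2^{O(s)}$.

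\paragraph{Connections to density increment arguments.}
The plan of removing one coordinate while preserving a structure and tracking a potential follows Yang and Zhang \cite{YZ23}; see also the induction of Kaibel and Weltge \cite{KaW15}. In those proofs the structure is a monochromatic rectangle and the potential is its density. Here the structure is positive semidefiniteness and the potential is a norm. No step takes a union bound over the coordinates, so the alphabet may have constant size while $s$ grows.

\paragraph{Connections to semidefinite lower bounds.}
Approximating PSD factors by low-degree squares is the method of Lee, Raghavendra and Steurer \cite{LRS15}. Kothari and Lin \cite{KL26} and Pelleriti and Pokutta \cite{PP26} reached nearly exponential and exponential bounds by first applying noise to the factors. Our final contradiction has the same shape as that of \cite{PP26}, where the slack of a column is a low-degree polynomial that is negative at the column's own string. Testing against the low-degree part of a planted distribution goes back to pseudo-calibration \cite{BHKKMP19}. The criterion of \cite{PP26} assumes binary encodings with exact bounded independence, and it gains a constant factor per unit of degree. The vertices of a stable set are not even pairwise independent. Our larger gain per unit of degree pays for these correlations, and it also supplies the second logarithm in the exponent.

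\section{Preliminary}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $\log$ for the binary logarithm and $\ln$ for the natural one. Expectations over finite sets are uniform. The real symmetric $D\times D$ matrices are denoted by $\Sym^D$, and the PSD ones by $\Sym^D_+$.

\begin{definition}[Lift]
A semidefinite lift of size $r$ of a set $K\subseteq\mathbb{R}^V$ is a representation $K=\psi(\Sym^r_+\cap\calL)$, where $\calL$ is an affine subspace and $\psi$ is an affine map. A linear lift uses $\mathbb{R}^r_{\ge0}$ in place of $\Sym^r_+$.
\end{definition}

We use the factorization theorem \cite{Yan91,GPT13,FMPTW15} in the following form.

\begin{fact}\label{fact:factor}
If $K$ has a semidefinite lift of size $r$, then there are matrices $Q(x)\in\Sym_+^{r+1}$, for $x\in K$, with the following property. For every affine function $f$ there is $A_f\in\Sym^{r+1}$ with $f(x)=\tr(A_fQ(x))$ on $K$. If $f\ge0$ on $K$, then $A_f$ can be chosen PSD.
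\end{fact}

\begin{proof}
By restricting to the span of the ranges of the matrices in $\Sym^r_+\cap\calL$, we may assume that $\calL$ contains a positive definite matrix. If this lowers the size, we pad with zeros at the end. Choose a preimage $X_x$ of each $x\in K$, and let $Q(x)$ be block diagonal with blocks $X_x$ and $1$. The first claim is then clear. If $f\ge0$ on $K$, strong duality gives $A\succeq0$ and $a\ge0$ with $f(\psi(X))=\tr(AX)+a$ on $\calL$.
\end{proof}

\begin{definition}[Norms]
For $u\ge1$, the Schatten norm $\|A\|_u$ is the $\ell_u$ norm of the singular values of $A$. For a random matrix, or a matrix-valued function on a finite set, let $\tn{P}_u=(\E\|P\|_u^u)^{1/u}$. Scalars are treated as $1\times1$ matrices.
\end{definition}

If $0\preceq A\preceq B$, then $\|A\|_u\le\|B\|_u$. If $1/u+1/u'=1$, then $\tn{\cdot}_u$ and $\tn{\cdot}_{u'}$ are dual norms on symmetric-matrix-valued functions under the pairing $\E\tr(Pf)$. We need two published matrix inequalities. Neither depends on the dimension.

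\begin{fact}[{\cite{And88}; \cite[Theorem X.1.3]{Bha97}}]\label{fact:sqrt}
For PSD matrices $A,B$ and $u\ge1$,
\[
\big\|(A^{1/2}-B^{1/2})^2\big\|_u=\big\|A^{1/2}-B^{1/2}\big\|_{2u}^2\le\|A-B\|_u .
\]
\end{fact}

\begin{fact}[Uniform smoothness \cite{BCL94,RX16}]\label{fact:smooth}
For $u'\ge2$ and independent mean-zero random matrices $Y_1,\dots,Y_\kappa$,
\[
\tn{Y_1+\dots+Y_\kappa}_{u'}^2\le(u'-1)\sum_{l}\tn{Y_l}_{u'}^2 .
\]
\end{fact}

\begin{definition}[Degree]
Let $\Sigma$ be a finite set. Fix an orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{|\Sigma|-1}$ of the real functions on $\Sigma$ under the uniform distribution. Every matrix-valued function on $\Sigma^s$ has an expansion $F=\sum_\alpha\phi_\alpha\hat F(\alpha)$, where $\phi_\alpha(z)=\prod_i\phi_{\alpha_i}(z_i)$. Let $|\alpha|$ be the number of nonzero entries of $\alpha$. We write $F^{=J}$ for the sum of the terms in which $\alpha$ has support $J$. We write $F^{\le k}$ and $F^{>k}$ for the sums over $|\alpha|\le k$ and $|\alpha|>k$. The function has degree at most $k$ if $F=F^{\le k}$.
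\end{definition}

A product of two functions of degree at most $k$ has degree at most $2k$. Let $F_J$ be the average of $F$ over the coordinates outside $J$. Then $F^{=J}=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}F_{J'}$. Since $\sum_J2^{|J|}=3^s$, this gives
\begin{equation}\label{eq:sup}
\max_z\|F^{\le k}(z)\|_2\le3^s\max_z\|F(z)\|_2 .
\end{equation}

\section{Low-degree square roots via projections}\label{sec:sqrt}

In this section and the next, $q\ge2$ and $\kappa$ are integers with $\sqrt\kappa\ge4\log(\kappa q)$. In particular $\kappa\ge16$.

\begin{definition}[Lists and planting]
Let $\Omega=[q]^\kappa$ and $\Sigma=[\kappa]\times[q]$. We regard $U\in\Omega$ as the list of $\kappa$ symbols $(1,U_1),\dots,(\kappa,U_\kappa)$ from $\Sigma$. The planting operator $T$ maps functions on $\Omega$ to functions on $\Sigma$ by
\[
(TP)(l,x)=\E_{U\in\Omega}[P(U)\mid U_l=x].
\]
For a function of several lists, $T_i$ applies $T$ to the $i$-th list, and $T^{\otimes s}=T_1\cdots T_s$.
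\end{definition}

The operator $T^{\otimes s}$ is a conditional expectation, so it does not increase $\tn{\cdot}_2$. Our goal is the following theorem.

\begin{theorem}\label{thm:sqrt}
Let $P:\Omega^s\to\Sym^D_+$ satisfy $\tr P\le\tau$ everywhere. Then there is a matrix-valued function $F$ on $\Sigma^s$ such that $T^{\otimes s}P=FF^\top$ and, for every $k$,
\[
\tn{F^{>k}}_2^2\le4^sD\tau\,\kappa^{-k/4}.
\]
\end{theorem}

Set $u'=\log|\Sigma|\ge2$, let $u$ be its conjugate exponent, and set $\theta=\kappa^{-1/4}$. These choices give
\begin{equation}\label{eq:params}
|\Sigma|^{1/u'}=2\qquad\text{and}\qquad2\sqrt{u'/\kappa}\le\theta .
\end{equation}
The potential that we track is $\tn{P}_u$.

\begin{definition}[Projection]\label{def:proj}
Let $P:\Omega^i\to\Sym^N_+$. Its projection $\Pi P:\Omega^{i-1}\to\Sym_+^{|\Sigma|N}$ is defined separately at each $U'\in\Omega^{i-1}$. Let $H(\sigma)$ be the PSD square root of $(T_iP)(U',\sigma)$, and expand $H=\sum_a\phi_a\hat H(a)$. Then
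\[
\Pi P(U')=WW^\top,\qquad\text{where}\qquad
W=\begin{pmatrix}\hat H(0)\\ \theta^{-1/2}\hat H(1)\\ \vdots\\ \theta^{-1/2}\hat H(|\Sigma|-1)\end{pmatrix}.
\]
\end{definition}

We need two properties of this operation. First, the planted function can be read off from the projection. Define the row vector
\[
\Phi(\sigma)=\big(1,\ \theta^{1/2}\phi_1(\sigma),\ \dots,\ \theta^{1/2}\phi_{|\Sigma|-1}(\sigma)\big).
\]
Then $(\Phi(\sigma)\otimes\Id_N)W=H(\sigma)$, which gives the following identity.

\begin{fact}\label{fact:recover}
For all $U'$ and $\sigma$, we have $(T_iP)(U',\sigma)=(\Phi(\sigma)\otimes\Id_N)\,\Pi P(U')\,(\Phi(\sigma)\otimes\Id_N)^\top$.
\end{fact}

Second, the potential grows by a bounded factor, whatever the dimension $N$ is.

\begin{lemma}[Projection lemma]\label{lem:proj}
For every $P:\Omega^i\to\Sym_+^N$, we have $\tn{\Pi P}_u\le2\tn{P}_u$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sqrt}]
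Let $P_s=P$ and $P_{i-1}=\Pi P_i$ for $i=s,\dots,1$. Write $\Phi_{>i}(z)=\Phi(z_{i+1})\otimes\dots\otimes\Phi(z_s)\otimes\Id_D$. We claim that
\[
(T_{i+1}\cdots T_sP)(U_{\le i},z_{>i})=\Phi_{>i}(z)\,P_i(U_{\le i})\,\Phi_{>i}(z)^\top .
\]
This is trivial for $i=s$. To pass from $i$ to $i-1$, apply $T_i$ to both sides. The matrix $\Phi_{>i}(z)$ does not depend on the lists, so on the right side $T_i$ acts only on $P_i$. Now use Fact \ref{fact:recover} and the identity $\Phi_{>i}(z)(\Phi(z_i)\otimes\Id)=\Phi_{>i-1}(z)$.

At $i=0$ we are left with a single PSD matrix $P_0$ of order $|\Sigma|^sD$. Lemma \ref{lem:proj} gives $\|P_0\|_u\le2^s\tn{P}_u\le2^s\tau$. By H\"older's inequality and (\ref{eq:params}),
\[
\tr P_0\le(|\Sigma|^sD)^{1/u'}\|P_0\|_u\le4^sD\tau .
\]
Let $F(z)=\Phi_{>0}(z)P_0^{1/2}$, so that $T^{\otimes s}P=FF^\top$. Split $P_0^{1/2}$ into blocks $B_\alpha$ of $D$ rows each, indexed by $\alpha\in\{0,\dots,|\Sigma|-1\}^s$. Then $F=\sum_\alpha\theta^{|\alpha|/2}\phi_\alpha B_\alpha$. By orthonormality,
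\[
\tn{F^{>k}}_2^2=\sum_{|\alpha|>k}\theta^{|\alpha|}\|B_\alpha\|_2^2\le\theta^k\tr P_0\le4^sD\tau\,\kappa^{-k/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:proj}]
It suffices to treat $i=1$. The general case follows by applying this case for each fixed $U'$ and averaging the $u$-th powers. So let $P:\Omega\to\Sym_+^N$, and let $\bar P=\E P=\E TP$.

We first show that planting one symbol changes little:
\begin{equation}\label{eq:contract}
\tn{TP-\bar P}_u\le\theta\,\tn{P}_u .
\end{equation}
Take any $f:\Sigma\to\Sym^N$ with $\tn{f}_{u'}=1$. For a uniform $U\in\Omega$, the matrices $Y_l=f(l,U_l)-\E_xf(l,x)$ are independent and have mean zero. By the definition of $T$,
\[
\E_\sigma\tr\big((TP(\sigma)-\bar P)f(\sigma)\big)=\E_U\tr\Big(P(U)\cdot\frac1\kappa\sum_lY_l\Big).
\]
We have $\tn{Y_l}_{u'}\le2\tn{f(l,\cdot)}_{u'}$. Since $u'\ge2$, the power mean inequality gives $\sum_l\tn{f(l,\cdot)}_{u'}^2\le\kappa$. Fact \ref{fact:smooth} and (\ref{eq:params}) now give
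\[
\tn{\kappa^{-1}\textstyle\sum_lY_l}_{u'}\le2\sqrt{u'/\kappa}\le\theta .
\]
Inequality (\ref{eq:contract}) follows by duality.

Next we pass to the square root $H=(TP)^{1/2}$. Its coefficients are symmetric matrices. Let
\[
\Delta=\sum_{a\ge1}\hat H(a)^2=\E[H^2]-\hat H(0)^2=\bar P-\hat H(0)^2 .
\]
Since $\Delta\succeq0$, we have $\hat H(0)^2\preceq\bar P$, and so $\|\hat H(0)^2\|_u\le\|\bar P\|_u\le\tn{P}_u$. Moreover,
\[
\E\big[(H-\bar P^{1/2})^2\big]=\Delta+(\hat H(0)-\bar P^{1/2})^2\succeq\Delta .
\]
By Fact \ref{fact:sqrt} and (\ref{eq:contract}),
\[
\|\Delta\|_u\le\E_\sigma\big\|(H(\sigma)-\bar P^{1/2})^2\big\|_u\le\E_\sigma\|TP(\sigma)-\bar P\|_u\le\theta\,\tn{P}_u .
\]
Finally, $WW^\top$ and $W^\top W$ have the same nonzero eigenvalues. Hence
\[
\|\Pi P\|_u=\|W^\top W\|_u=\big\|\hat H(0)^2+\theta^{-1}\Delta\big\|_u\le2\tn{P}_u .\qedhere
\]
\end{proof}

\section{Lower bound for down-closed families}\label{sec:criterion}

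In this section we prove Theorem \ref{thm:criterion}. Fix a set $K$ with $\conv(\calF)\subseteq K\subseteq\gamma\conv(\calF)$ that has a semidefinite lift of size $r$, and put $D=r+1$.

\subsection{Key definitions and lemmas}

\begin{definition}[Slack matrix]
For an array $\bfa\in V^{s\times\kappa}$ and a set $I\in\calF$, let
\[
M(\bfa,I)=s-1-\big|\{(i,l):\bfa_{i,l}\in I\}\big| .
\]
The array is \emph{valid} if no $m$ of its positions hold a feasible tuple.
\end{definition}

Note that $|M|\le s\kappa$. The ground set $V$ may be too large to serve as the alphabet in Theorem \ref{thm:sqrt}, so we work inside a random sample of it.

\begin{definition}[Table]
A table is a map $\omega:[s]\times\Sigma\to V$. It turns each $z\in\Sigma^s$ into the tuple $\omega(z)=(\omega(i,z_i))_{i\in[s]}$. It turns each $U\in\Omega^s$ into the array $\omega(U)$ whose $(i,l)$ entry is $\omega(i,(l,U_{i,l}))$. We define
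\[
g^\omega(z)=g(\omega(z)),\qquad
\Lambda(\omega)=\sum_{|J|\le2k}\tn{g^\omega_J}_2^2,\qquad
\eta(\omega)=\Pr_{U\in\Omega^s}[\omega(U)\text{ is not valid}],
\]
where $g^\omega_J$ is the average of $g^\omega$ over the coordinates outside $J$.
\end{definition}

The first lemma says that a small lift yields a few low-degree functions of small norm that detect all feasible tuples.

\begin{lemma}[Detection lemma]\label{lem:detect}
For every table $\omega$ there are $R\le D^2$ functions $h_1,\dots,h_R:\Sigma^s\to\mathbb{R}$ of degree at most $2k$ such that
\begin{itemize}
\item $\sum_j|h_j(z)|\ge1$ whenever $\omega(z)$ is feasible;
\item $\tn{h_j}_2\le8^ssD^{5/2}\kappa^{-k/8}+s\kappa\sqrt{\eta(\omega)}$ for every $j$.
\end{itemize}
\end{lemma}

The second lemma says that a random table inherits the hypotheses of the theorem.

\begin{lemma}[Sampling lemma]\label{lem:sample}
For a uniformly random table,
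\[
\E_\omega\E_zg^\omega(z)=1,\qquad\E_\omega\Lambda(\omega)\le4^s\beta,\qquad\E_\omega\eta(\omega)\le\kappa^{-3k}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
Fix $\omega$, and let $h$ have degree at most $2k$. Each $h^{=J}$ depends only on the coordinates in $J$, and these components are orthogonal. Since $g^\omega\ge0$, the Cauchy--Schwarz inequality gives
\[
\E\big[g^\omega|h|\big]\le\sum_{|J|\le2k}\E\big[g^\omega_J\,|h^{=J}|\big]\le\sqrt{\Lambda(\omega)}\;\tn{h}_2 .
\]
The function $g^\omega$ vanishes unless $\omega(z)$ is feasible. So by Lemma \ref{lem:detect},
\[
\E_zg^\omega(z)\le\sum_j\E\big[g^\omega|h_j|\big]\le D^2\sqrt{\Lambda(\omega)}\Big(8^ssD^{5/2}\kappa^{-k/8}+s\kappa\sqrt{\eta(\omega)}\Big).
\]
Average over $\omega$, using Cauchy--Schwarz and Lemma \ref{lem:sample}. Since $\kappa^{1-3k/2}\le\kappa^{-k/8}$ and $2s\le2^s$, we get
\[
1\le D^2\,2^s\sqrt\beta\,\Big(8^ssD^{5/2}\kappa^{-k/8}+s\kappa^{1-3k/2}\Big)\le32^sD^{9/2}\sqrt\beta\,\kappa^{-k/8}.
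\]
Squaring gives the theorem.
\end{proof}

\subsection{Proof of the detection lemma}

\paragraph{Factorization.}
For an array $\bfa$, define the affine function $f_\bfa(x)=s-1-\sum_{i,l}x_{\bfa_{i,l}}$ on $\mathbb{R}^V$. Its value at the indicator vector of $I$ is $M(\bfa,I)$. Suppose that $\bfa$ is valid. Since $\calF$ is down-closed, each $I\in\calF$ contains the entries of at most $m-1$ positions. Therefore $f_\bfa\ge s-1-\gamma(m-1)\ge0$ on $K$.

By Fact \ref{fact:factor}, there are matrices $Q(I)\in\Sym^D_+$ and $A(\bfa)\in\Sym^D$ with
\[
M(\bfa,I)=\tr\big(A(\bfa)Q(I)\big)\qquad\text{for all arrays $\bfa$ and all }I\in\calF,
\]
and $A(\bfa)\succeq0$ whenever $\bfa$ is valid.

\paragraph{Normalization.}
Among the matrices $Q(I)$, choose a basis $Q(I_1),\dots,Q(I_R)$ of their span that has maximum volume. Then $R\le D^2$, and by Cramer's rule
\begin{equation}\label{eq:span}
Q(I)=\sum_jc_j(I)\,Q(I_j)\qquad\text{with }|c_j(I)|\le1 .
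\end{equation}
It follows that $M(\bfa,I)=\sum_jc_j(I)M(\bfa,I_j)$ for every array, valid or not.

Let $S=\sum_jQ(I_j)$. Each $Q(I_j)$ vanishes on the kernel of $S$, and hence so does every $Q(I)$. Replace $Q(I)$ by $S^{-1/2}Q(I)S^{-1/2}$, using the pseudoinverse, and replace $A(\bfa)$ by $S^{1/2}A(\bfa)S^{1/2}$. This preserves the factorization, positive semidefiniteness and (\ref{eq:span}). In addition, we now have
\[
Q(I_j)\preceq\Id\qquad\text{and}\qquad\tr A(\bfa)=\sum_jM(\bfa,I_j)\le\tau:=D^2s .
\]

\paragraph{The functions $h_j$.}
For $U\in\Omega^s$, let $P(U)=A(\omega(U))$ if $\omega(U)$ is valid, and let $P(U)=0$ otherwise. Theorem \ref{thm:sqrt} gives $T^{\otimes s}P=FF^\top$. For $I\in\calF$, define
\[
\ell_I=T^{\otimes s}\big[M(\omega(\cdot),I)\big],\qquad
h_I=\tr\big(F^{\le k}(F^{\le k})^\top Q(I)\big)-\ell_I ,
\]
and put $h_j=h_{I_j}$. The function $M(\omega(U),I)$ is a sum of terms that each depend on one list. So $\ell_I$ has degree at most $1$, and $h_I$ has degree at most $2k$. Also $h_I=\sum_jc_j(I)h_j$.

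Suppose that $\omega(z)$ is feasible, and let $I$ be its set of entries. If the $i$-th list contains $z_i$ for every $i$, then every row of $\omega(U)$ has an entry in $I$. Hence $\ell_I(z)\le-1$. The first term of $h_I$ is nonnegative, so
\[
1\le h_I(z)\le\sum_j|h_j(z)| .
\]
This proves the first item.

\paragraph{The norms.}
Let $e_j(U)=M(\omega(U),I_j)$ if $\omega(U)$ is not valid, and let $e_j(U)=0$ otherwise. Then $\ell_{I_j}=\tr(FF^\top Q(I_j))+T^{\otimes s}e_j$, and therefore
\[
-h_j=\tr\Big(\big(F^{>k}F^\top+F^{\le k}(F^{>k})^\top\big)Q(I_j)\Big)+T^{\otimes s}e_j .
\]
The second term has $\tn{T^{\otimes s}e_j}_2\le\tn{e_j}_2\le s\kappa\sqrt{\eta(\omega)}$.

For the first term, note that $\|F(z)\|_2^2=\tr(T^{\otimes s}P)(z)\le\tau$. By (\ref{eq:sup}), $\|F^{\le k}(z)\|_2\le3^s\sqrt\tau$. As $0\preceq Q(I_j)\preceq\Id$, the first term has absolute value at most $(1+3^s)\sqrt\tau\,\|F^{>k}(z)\|_2$ at each $z$. By Theorem \ref{thm:sqrt}, its norm is at most
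\[
4^s\sqrt\tau\cdot\big(4^sD\tau\kappa^{-k/4}\big)^{1/2}=8^ssD^{5/2}\kappa^{-k/8}.
\]
This proves the second item. \qed

\subsection{Proof of the sampling lemma}

For a fixed $z$, the tuple $\omega(z)$ is uniform in $V^s$, which gives the first claim. For a fixed $U$, the array $\omega(U)$ is uniform in $V^{s\times\kappa}$. A union bound over sets of $m$ positions and hypothesis (ii) give the third claim.

For the second claim, fix $J$ with $|J|\le2k$. Let $z,z'\in\Sigma^s$ be uniform, equal on $J$, and independent elsewhere. Then $\tn{g^\omega_J}_2^2=\E_{z,z'}[g^\omega(z)g^\omega(z')]$. For $J'\supseteq J$, the probability that $z$ and $z'$ agree exactly on $J'$ is at most $q^{-(|J'|-|J|)}$. For such a pair, $\omega(z)$ and $\omega(z')$ are uniform tuples that are equal on $J'$ and independent elsewhere. So $\E_\omega[g^\omega(z)g^\omega(z')]=\E[g_{J'}^2]$. By hypothesis (i),
\[
\E_\omega\tn{g^\omega_J}_2^2\le\sum_{J'\supseteq J}q^{-(|J'|-|J|)}\,\beta\,q^{\max\{0,|J'|-2k\}}\le2^s\beta .
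\]
There are at most $2^s$ choices of $J$, which completes the proof. \qed

\section{Lower bounds for stable set polytopes}\label{sec:graphs}

We now take $\calF$ to be the family of stable sets of a $(p,\delta)$-quasirandom graph $G$ on a vertex set $V$ of size $n$, with $p\le1/2$. A tuple is feasible exactly when no two of its entries are adjacent. Throughout this section,
\[
L=\ln(1/\delta),\qquad b=-\ln(1-p),\qquad s=\Big\lfloor\frac{L}{12b}\Big\rfloor .
\]
Then $p\le b\le2p$, $b<1$ and $e^{bs}\le\delta^{-1/12}$.

The next lemma says that, up to factors $2^{O(s)}$, the quantities in Theorem \ref{thm:criterion} obey the bounds one expects in a random graph. Its proof follows the shrinking set of common non-neighbors, as in the count of stable sets in expanders by Alon and R\"odl \cite{AR05}.

\begin{lemma}[Counting lemma]\label{lem:count}
Suppose that $\delta\le1/100$ and $s\ge1$. Then $\pi_s>0$, and $\pi_m\le3^me^{-b\binom m2}$ for all $m\le s$. Moreover, the density $g$ of a uniformly random feasible $s$-tuple satisfies
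\[
\E[g_J^2]\le36^s\,e^{b\binom{|J|}2}\qquad\text{for all }J\subseteq[s].
\]
\end{lemma}

\begin{proof}
Call a vertex $v$ \textit{typical} for $A\subseteq V$ if its number of neighbors in $A$ is within $\sqrt\delta\,pn$ of $p|A|$. If $B$ is the set of vertices with too many neighbors in $A$, then
\[
\sqrt\delta\,pn|B|\le e(B,A)-p|A||B|\le\delta pn^2 .
\]
The vertices with too few neighbors are handled in the same way. So for every $A$, at most $2\sqrt\delta\,n$ vertices are not typical.

Let $y_1,\dots,y_s$ be independent uniform vertices. Let $A_j$ be the set of vertices adjacent to none of $y_1,\dots,y_j$, and let $\rho_j=|A_j|/n$. Let $\chi_j$ be the indicator that $(y_1,\dots,y_j)$ is feasible, so that $\chi_{j+1}=\chi_j\cdot1[y_{j+1}\in A_j]$. If $y_{j+1}$ is typical for $A_j$, then
\begin{equation}\label{eq:typical}
|\rho_{j+1}-(1-p)\rho_j|\le p\sqrt\delta .
\end{equation}

\textit{A lower bound on $\pi_s$.} As long as every vertex chosen is typical, (\ref{eq:typical}) gives $\rho_j\ge e^{-bj}-\sqrt\delta$ by induction. The next vertex then lies in $A_j$ and is typical with probability at least $e^{-bj}-3\sqrt\delta$. This is at least $e^{-bj}/2$, because $e^{-bj}\ge\delta^{1/12}\ge6\sqrt\delta$. Hence
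\begin{equation}\label{eq:lower}
\pi_s\ge2^{-s}e^{-b\binom s2}.
\end{equation}

\textit{Upper bounds.} Let $X_j=\max\{1,e^{bj}\rho_j\}$, so that $X_0=1$. We claim that for $0\le j<s$ and $0\le w\le2s$,
\begin{equation}\label{eq:step}
\E\big[\chi_{j+1}X_{j+1}^w\,\big|\,y_1,\dots,y_j\big]\le3e^{-bj}\chi_jX_j^{w+1}.
\end{equation}
If $y_{j+1}$ is typical for $A_j$, then (\ref{eq:typical}) gives $X_{j+1}\le X_j+e^{bs}p\sqrt\delta\le(1+p\delta^{1/4})X_j$. Also
\[
(1+p\delta^{1/4})^{2s}\le\exp(L\delta^{1/4}/6)\le2 .
\]
The probability that $y_{j+1}\in A_j$ is $\rho_j\le e^{-bj}X_j$. So typical vertices contribute at most $2e^{-bj}\chi_jX_j^{w+1}$. For the other vertices we use $X_{j+1}\le e^bX_j$. They contribute at most $2\sqrt\delta\,e^{bw}\chi_jX_j^w$. This is at most $e^{-bj}\chi_jX_j^{w+1}$, since $2\sqrt\delta\,e^{3bs}\le2\delta^{1/4}\le1$. This proves (\ref{eq:step}).

Iterating (\ref{eq:step}), for $0\le i\le j\le s$ and $w\ge0$ with $w+j-i\le2s$ we get
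\begin{equation}\label{eq:iterate}
\E\big[\chi_jX_j^w\,\big|\,y_1,\dots,y_i\big]\le3^{j-i}e^{-b\left(\binom j2-\binom i2\right)}\chi_iX_i^{w+j-i}.
\end{equation}
The case $i=w=0$ and $j=m$ is the bound on $\pi_m$.

Finally, $g=\chi_s/\pi_s$ is a symmetric function, so we may assume that $J=[j]$. Applying (\ref{eq:iterate}) between steps $j$ and $s$ with $w=0$ gives
\[
\pi_s\,g_J\le3^{s-j}e^{-b\left(\binom s2-\binom j2\right)}\chi_jX_j^{s-j}.
\]
Square this, and apply (\ref{eq:iterate}) between steps $0$ and $j$ with $w=2(s-j)$. The result is
\[
\pi_s^2\,\E[g_J^2]\le9^se^{-2b\binom s2+b\binom j2}.
\]
Together with (\ref{eq:lower}), this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $c$ be a sufficiently small constant. The hypothesis implies $L\ge1/c^2$, so Lemma \ref{lem:count} applies. We use Theorem \ref{thm:criterion} with the density $g$ from that lemma. Put $m=\lfloor s/\gamma\rfloor$ and $t=bm$, and choose
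\[
k=\lfloor m/200\rfloor,\qquad\kappa=\lceil e^{t/8}\rceil,\qquad q=\lceil e^{bs}\rceil,\qquad\beta=36^se^{2bk^2}.
\]

We first record the sizes of these parameters. We have $s\ge L/(24b)\ge\gamma$, and so $m\ge s/(2\gamma)$. Using $\gamma\le c\sqrt L$, we obtain
\begin{equation}\label{eq:sizes}
t\ge\frac{L}{48\gamma}\ge\frac{\sqrt L}{48c}\ge\frac1{48c^2}
\qquad\text{and}\qquad
tm\ge\frac{Ls}{96\gamma^2}\ge\frac{s}{96c^2}.
\end{equation}
Thus $t$, and also $m\ge t$, exceed any prescribed constant when $c$ is small. We also have $\gamma\le t$, $L\le t^2$, $k\ge m/400$ and $\kappa\le e^{t/7}$. Since $\log(\kappa q)=O(t^2)$ and $\sqrt\kappa\ge e^{t/16}$, the condition $\sqrt\kappa\ge4\log(\kappa q)$ holds.

For $j\le s$ we have $\binom j2\le2k^2+s\max\{0,j-2k\}$. So Lemma \ref{lem:count} gives hypothesis (i). For hypothesis (ii), the same lemma gives
\[
\binom{s\kappa}{m}\pi_m\le\Big(\frac{3es\kappa}{m}\,e^{-b(m-1)/2}\Big)^m
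\le\Big(6e\gamma\,e^{t/7}e^{-(t-1)/2}\Big)^m\le e^{-tm/4}\le\kappa^{-3k}.
\]

Now let $r=\sxc_\gamma(\STAB(G))$. We have $2bk^2\le tk/100$ and $\ln(2^{10}\cdot36)\le11$. Theorem \ref{thm:criterion} and (\ref{eq:sizes}) give
\[
9\ln(r+1)\ge\frac{tk}{32}-\frac{tk}{100}-11s\ge\frac{tm}{20000}-11\cdot96c^2\,tm\ge\frac{tm}{40000}.
\]
Since $tm$ is large, it follows that $\ln r\ge tm/10^6$. Finally,
\[
tm\ge\frac{Ls}{96\gamma^2}\ge\frac{L^2}{2304\,\gamma^2b}\ge\frac{L^2}{4608\,\gamma^2p},
\]
which proves the theorem.
\end{proof}

\subsection{Expanders and random graphs}

\begin{proof}[Proof of Corollary \ref{cor:expander}]
By the expander mixing lemma (see \cite{KS06}), $|e(A,B)-\frac dn|A||B||\le\lambda n$ for all $A,B$. So $G$ is $(d/n,\lambda/d)$-quasirandom, and Theorem \ref{thm:main} applies with $C_\gamma=\exp(\gamma^2/c^2)$. The Paley graph has $d=(n-1)/2$ and $\lambda=(\sqrt n+1)/2$.
\end{proof}

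\begin{proof}[Proof of Theorem \ref{thm:random}]
Let $d=np\ge C_\gamma$, where $C_\gamma$ is large.

\textit{Lower bound.} Fix $A$ and $B$. Then $e(A,B)$ is a sum of independent variables with values in $[0,2]$, and its variance is at most $2pn^2$. Its mean is within $pn\le pn^2/\sqrt d$ of $p|A||B|$. Put $x=4pn^2/\sqrt d\le pn^2$. By Bernstein's inequality, $e(A,B)$ deviates from its mean by more than $x$ with probability at most
\[
2\exp\Big(-\frac{x^2}{4pn^2+4x/3}\Big)\le2e^{-3n}.
\]
There are $4^n$ pairs $(A,B)$. So $G$ is $(p,5/\sqrt d)$-quasirandom with probability at least $1-2e^{-n}$. In that case Theorem \ref{thm:main} gives $\sxc_\gamma(\STAB(G))\ge\exp(\Omega_\gamma(\ln^2d/p))$.

\textit{Upper bound.} The expected number of stable sets is
\[
\sum_j\binom nj(1-p)^{\binom j2}\le\sum_j\frac{p^{-j}}{j!}\cdot d^je^{-p\binom j2}
\le e^{1/p}\exp\Big(\frac{(\ln d+p/2)^2}{2p}\Big)\le\exp\Big(\frac{\ln^2d}{p}\Big).
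\]
We have $\ln^2d/p=n\ln^2d/d\ge\ln^2n$. By Markov's inequality, with probability $1-o(1)$ there are at most $\exp(2\ln^2d/p)$ stable sets. The theorem now follows from (\ref{eq:trivial}).
\end{proof}

Taking $n=\lceil25/(p\delta^2)\rceil$ in this proof shows that, for fixed $\gamma$, the exponent in Theorem \ref{thm:main} is optimal up to a constant factor for every $p\le1/2$ and every sufficiently small $\delta$.

\subsection{Discussions and open problems}

We do not know the right dependence on the approximation factor. Let $\gamma$ be an integer, and let $\alpha(G)$ be the independence number. Take the convex hull of the stable sets of size at most $\lceil\alpha(G)/\gamma\rceil$ and scale it by $\gamma$. This is a $\gamma$-approximation, and on a random graph the exponent of its size decreases roughly like $1/\gamma$. The exponent in Theorem \ref{thm:main} decreases like $1/\gamma^2$. The theorem also says nothing once $\gamma$ exceeds $c\sqrt{\ln(1/\delta)}$, where the factors $2^{O(s)}$ in the proof begin to dominate.

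Our results do not settle the question of Kushilevitz and Weinreb \cite{KW09}, which asks whether the clique vs.\ independent set game on $G(n,1/2)$ needs $\Omega(\log^2n)$ bits of deterministic communication. That game concerns only the clique inequalities. These all hold on the theta body, which contains $\STAB(G)$ and has a semidefinite lift of size $n+1$ \cite{GLS88}. So no lower bound for semidefinite lifts can come from that game. The inequalities that we prove hard are instead supported on random sets of vertices.

\end{document}

%% Bibliography (to be placed in the thebibliography environment above, with label width {99})
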